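# On the Minimax Estimation of the Distribution of a Conditional Expectation under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Let $X\in[0,1]^d$ have an unknown bounded density, let $Y\in\mathbb R^q$ have bounded conditional variance, and let the regression function belong to a known Hölder ball of smoothness $s>0$. We determine, up to constant factors and for all $s,d,q$, the minimax risk in the Kantorovich metric for estimating the distribution of $E(Y|X)$ from $n$ independent observations. It is

$$n^{-s/(2s+d)}\,\ell_n^{-(s+d)/(2s+d)}+n^{-1/\min(d,q)},$$

where $\ell_n=\log n$ if $sq<d$, $\ell_n=\log\log n$ if $sq=d$ and $s>1$, and $\ell_n=1$ otherwise. The iterated logarithm comes from a quantitative Morse–Sard estimate at the critical smoothness. Plug-in estimators that are linear in the responses never gain the factor involving $\ell_n$. We also show that conditional sampling improves the power of $n$ if and only if $sq<d$.

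*Key-Words:* - Conditional Expectation, Kantorovich Metric, Minimax Rate, Moment Matching, Morse–Sard Theorem, Conditional Sampling.

## 1 Introduction

The conditional expectation $E(Y|X)=g(X)$ is a random variable, and in many applications its distribution matters more than the function $g$. Steckley and Henderson [1] estimate this distribution by conditional sampling, that is, by drawing several responses at each sampled value of $X$. Lando and Ortobelli [2] point out that often only an ordinary random sample is available. They estimate $g$, either by averages between percentiles (the OLP method) or by a kernel, and use the empirical distribution of the fitted values. They compare the two methods by simulation, with the Kantorovich metric as one of the criteria.

Their work raises three questions. How well can the distribution be estimated from an ordinary sample? Is the empirical distribution of fitted values optimal? How much is lost by giving up conditional sampling?

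If $g$ has smoothness $s$ in dimension $d$, plugging in a good regression estimator gives the rate $n^{-s/(2s+d)}$ of Stone [3], apart from the cost of not knowing the law of $X$. The sharper results that we know concern one functional of the distribution at a time. Risk measures in nested simulation are treated in [4]. Values of the distribution function are treated in [5] and [6]; in particular, [5] obtains the rate $n^{-s/(2s+1)}$ at a level where the gradient does not vanish, for sufficiently smooth $g$.

Closest to our problem is the estimation of $\int|g|$ in one-dimensional white noise. Lepski, Nemirovski and Spokoiny [7] attain the rate $(n\log n)^{-s/(2s+1)}$ and prove a lower bound within a power of $\log n$. Han, Jiao and Mukherjee [8] show that this rate is exact over certain Besov balls, and leave the Hölder case open.

In this paper we find the exact order of the minimax risk for the whole distribution, which amounts to estimating all Lipschitz functionals simultaneously. We assume a Hölder ball of known smoothness, a bounded design density and a bounded conditional variance. The response may be a vector of dimension $q$. There is no condition on the gradient of $g$, and the design density may be discontinuous or vanish.

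The answer changes at $sq=d$. For $q=1$ this is the smoothness at which the Morse–Sard theorem begins to hold (see [9], [10], and [11] for quantitative versions). The reason is as follows. One can improve on the plug-in method by matching local moments, as in [12] and [13], provided that many separate regions of the cube produce nearly the same value of $g$. The hardest functions are therefore staircases with many flat steps at distinct heights, and Morse–Sard theory limits how efficiently a smooth function can form such a staircase.

Section 2 defines the estimators, and Section 3 states the results. Section 4 proves the upper bounds for an ordinary sample. Section 5 proves the lower bounds and treats conditional sampling.

## 2 Problem Formulation

We write $|\cdot|$ for the maximum norm. The Kantorovich metric between distributions on $\mathbb R^q$ is

$$K(\nu,\nu')=\sup\Big\{\int f\,d(\nu-\nu'):\ f\text{ is 1-Lipschitz}\Big\}.$$

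For $q=1$ it is the $L^1$ distance between the distribution functions.

Let $s>0$ and $r=\lceil s\rceil-1$. The ball $\mathcal H(s,L)$ consists of the functions $g:[0,1]^d\to\mathbb R^q$ whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $L$.

Fix $L,\sigma>0$ and $b>1$. Let $\mathcal P$ be the class of laws of $(X,Y)$ such that:

i) the law $\mu$ of $X$ has a density on $[0,1]^d$ bounded by $b$;

ii) $E(Y|X)=g(X)$ with $g\in\mathcal H(s,L)$;

iii) each coordinate of $Y$ has conditional variance at most $\sigma^2$.

In the subclass $\mathcal P_0$, the variable $X$ is uniform and $Y-g(X)$ is $N(0,\sigma^2I_q)$, independent of $X$.

Let $\nu$ be the distribution of $g(X)$. The minimax risk is

$$R_n(\mathcal P)=\inf_{\hat\nu}\sup_{\mathcal P}E\,K(\hat\nu,\nu),$$

where $\hat\nu$ is based on $n$ independent copies of $(X,Y)$. The risk $R_n^{\rm cs}$ is defined in the same way under *conditional sampling*. In that scheme, at each of $n$ steps one draws either a new pair $(X,Y)$ or a new response at a covariate already drawn, and the choice may depend on the past.

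The positive constants $c,C$ depend only on $s,d,q,L,\sigma,b$ and may change from line to line. The estimators may use these six parameters. The sign $\asymp$ denotes equality up to such constants, and $n$ is always sufficiently large. Dyadic cubes of a given side are understood to form a partition.

### 2.1 The Plug-in Method

A *linear plug-in estimator* is the empirical distribution of fitted values $g_i=\sum_jw_{ij}Y_j$, $i=1,\dots,n'$, where the real weights $w_{ij}$ depend only on the covariates. This includes both methods of [2] whenever the number of intervals, or the bandwidth, is chosen without using the responses.

We use the following fitted values. Take observations $(X_i,Y_i)$, $1\le i\le N$, a further point $X_0=x$, and a dyadic side length $h$. Consider the real functions $f$ that are polynomials of degree at most $r$ on each dyadic cube of side $h$. Let $H$ be the orthogonal projection of $\mathbb R^{N+1}$ onto the space of vectors $(f(X_0),\dots,f(X_N))$. Put

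$$\hat g(x)=\sum_{i=1}^NH_{0i}Y_i,\qquad \lambda=H_{00},\qquad(1)$$

and let $N_x$ be the number of points among $X_0,\dots,X_N$ in the cube of $x$. The matrix $H$ is block diagonal, so $\hat g(x)$ uses only observations in that cube. Adding $x$ to the design and arguing by exchangeability is a known device; see [14].

**Lemma 1.** *Consider a law in $\mathcal P$. Given $X_0,\dots,X_N$, each coordinate of $\hat g(x)$ has variance at most $\sigma^2\lambda$ and absolute bias at most $Ch^s\sqrt{N_x\lambda}+L\lambda$. If $x$ is an independent copy of $X$, then*

$$E\lambda\le C/(Nh^d),\qquad E(N_x\lambda)\le C.$$

**Proof**

Since $H$ is a projection, $\sum_{i\ge0}H_{0i}^2=\lambda$, which gives the variance bound. Let $P$ be the Taylor polynomial of $g$ of degree $r$ at $x$. As $H$ reproduces polynomials, the bias equals

$$\sum_{i\ge0}H_{0i}\big(g(X_i)-P(X_i)\big)-\lambda g(x),$$

and the Cauchy–Schwarz inequality gives the stated bound.

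Each block of $H$ has trace at most $D=\binom{r+d}{d}$. Hence $\sum_iH_{ii}\le Dh^{-d}$ and $\sum_iN_{X_i}H_{ii}\le D(N+1)$. In each sum, the $N+1$ terms have the same expectation. ∎

We reserve the covariates of $n'=\lfloor n/2\rfloor$ observations as *evaluation points*. Let $\mu'$ be their empirical distribution and $\nu'$ its image under $g$. The range of $g$ meets at most $C2^{j\kappa}$ dyadic cubes of side $2^{-j}$, where $\kappa=\min\{q,\,d/\min(s,1)\}$. The chaining bound of Dudley [15] therefore gives

$$EK(\nu',\nu)\le C\inf_{k\ge0}\Big(2^{-k}+\sum_{j=0}^k2^{-j}\sqrt{2^{j\kappa}/n}\Big)\le C\big(n^{-1/\kappa}+n^{-1/2}\log n\big).\qquad(2)$$

### 2.2 The Local Moment Method

This method has one tuning parameter, the number of moments $m$, with $1\le m\le n/8$. It also uses two integer constants $A,B\ge1$, which are fixed in Section 4.

**Step 1: regression at several resolutions.** From the observations not reserved above, form $3m+1$ groups of size $N=\lfloor n/(8m)\rfloor$. Let $h=2^{-J}$ be the smallest dyadic length with $Nh^{2s+d}\ge1$, and put

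$$\Delta=h^s\asymp(m/n)^{s/(2s+d)}.$$

For an evaluation point $x$, a group $j$ and a level $0\le l\le Bm$, compute (1) with side $2^{-l}h$. Denote the resulting $\hat g(x)$, $\lambda$ and $N_x$ by $\hat g_{jl}$, $\lambda_{jl}$ and $N_{jl}$.

**Step 2: localization.** Put

$$T_j=\sum_{l=0}^{Bm}\Big(2^{-ls/2}\sqrt{N_{jl}\lambda_{jl}}+2^{-ld}\frac{\sqrt{\lambda_{jl}}}{\Delta}+2^{ls/2}\frac{\lambda_{jl}}{\Delta}\Big),\qquad(3)$$

$$T=1+\Big\lceil\frac1m\sum_{j=1}^{3m+1}T_j\Big\rceil,\qquad W=AT\Delta.$$

These numbers depend on $x$ and are computed from the covariates alone. Let $\tilde g$ be the coordinatewise median of the $2m+1$ values $\hat g_{j0}$ with $j>m$, rounded to a nearest point of $\Delta\mathbb Z^q$. The unknown standardized error is

$$u=\big(g(x)-\tilde g\big)/W.$$

**Step 3: estimation of the powers of $u$.** For $j\le m$ put

$$Z_{j0}=(\hat g_{j0}-\tilde g)/W,\qquad Z_{jl}=(\hat g_{jl}-\hat g_{j,l-1})/W\quad(l\ge1).$$

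Write a monomial of degree $k$, $1\le k\le m$, as a product of coordinates, $u^\alpha=u^{(i_1)}\cdots u^{(i_k)}$. Estimate it by

$$U_\alpha(x)=\sum_{l_1+\dots+l_k\le Bm}\ \prod_{j=1}^kZ_{jl_j}^{(i_j)}.\qquad(4)$$

Restricting the sum of the levels is the sparse grid idea of Smolyak [16]. Related truncations are used for cubic functionals in [17]. Here it allows the degree to grow while the variance remains exponential in $m$.

**Step 4: moment matching.** Divide the evaluation points into classes $\Gamma$ according to the value of $(\tilde g,T)$. If $T>m$ on $\Gamma$, let $\hat\rho_\Gamma$ be the point mass at $0$. Otherwise choose, measurably, a probability measure $\hat\rho_\Gamma$ on $[-1,1]^q$ that minimizes

$$\sum_\alpha\Big|\int v^\alpha\,\hat\rho_\Gamma(dv)-\frac1{\#\Gamma}\sum_{x\in\Gamma}U_\alpha(x)\Big|,$$

where the sum runs over the monomials of degrees $1,\dots,m$. The estimator $\hat\nu_m$ is the mixture, with weights $\#\Gamma/n'$, of the images of the $\hat\rho_\Gamma$ under $v\mapsto\tilde g+Wv$. This step follows the local moment matching of [12].

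## 3 A Minimax Comparison

We distinguish three cases:

(a) $sq<d$, where we put $\ell_n=\log n$;

(b) $sq=d$ and $s>1$, where we put $\ell_n=\log\log n$;

(c) $sq>d$, or $sq=d$ and $s\le1$, where we put $\ell_n=1$.

In each case let

$$\varepsilon_n=n^{-s/(2s+d)}\,\ell_n^{-(s+d)/(2s+d)}.$$

**Theorem 2.** *For all $s>0$ and all integers $d,q\ge1$,*

$$R_n(\mathcal P_0)\asymp\varepsilon_n,\qquad R_n(\mathcal P)\asymp\varepsilon_n+n^{-1/\min(d,q)}.$$

The last term is the cost of not knowing $\mu$. It is negligible in cases (a) and (b), and whenever $\min(d,q)\le2$.

**Theorem 3.** *For each of the classes $\mathcal P_0$ and $\mathcal P$:*

*i) in case (a), $R_n^{\rm cs}\asymp n^{-1/(q+2)}$;*

*ii) in case (b), $c\,n^{-1/(q+2)}(\log n)^{-d/(q+2)}\le R_n^{\rm cs}\le R_n$;*

*iii) in case (c), $R_n^{\rm cs}\asymp R_n$.*

The exponent $1/(q+2)$ exceeds $s/(2s+d)$ when $sq<d$ and equals it when $sq=d$. Thus conditional sampling improves the power of $n$ exactly in case (a).

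We prove these theorems in Sections 4 and 5. First we show that linear plug-in estimators miss the optimal rate in cases (a) and (b).

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^d$ and $0\le\phi\le1$. Let $\phi_Q$ be its rescaled copy on a cube $Q$. For cubes of side $h$ with disjoint interiors, the function

$$a\sum_Q\theta_Q\phi_Q\,e_1,\qquad|\theta_Q|\le1,\quad 0<a\le ch^s,\qquad(5)$$

belongs to $\mathcal H(s,L/2)$ if $c$ is small. Here $e_1,\dots,e_q$ is the standard basis. Let $\Omega_n$ be the event that none of these cubes contains more than $2nh^d$ covariates. For the uniform design and $h\ge cn^{-1/(2s+d)}$, Chernoff's bound gives $P(\Omega_n)\to1$.

**Proposition 4.** *Every linear plug-in estimator $\hat\nu$ satisfies $\sup_{\mathcal P_0}EK(\hat\nu,\nu)\ge cn^{-s/(2s+d)}$.*

**Proof**

Use the test function $f(y)=|y^{(1)}|$, and let $V$ be the average over $i$ of $(\sum_jw_{ij}^2)^{1/2}$. At $g=0$ the risk is at least $\sigma\sqrt{2/\pi}\,EV$.

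Next, partition $[0,1]^d$ into cubes of side $h\asymp n^{-1/(2s+d)}$. Let $g$ be given by (5), with $a\asymp h^s$ and independent random signs $\theta_Q$. Given the covariates, on $\Omega_n$, the second moment of $g_i^{(1)}$ is at most

$$(\sigma^2+2nh^da^2)\sum_jw_{ij}^2\le C\sum_jw_{ij}^2.$$

Since $\int f\,d\nu=a\int\phi$, the average risk is at least $P(\Omega_n)\,a\int\phi-C\,EV$. One of the two risk bounds is therefore at least $ca$. ∎

Table 1 summarizes the results for a real response. The setting of [2] is $d=q=1$. There, linear plug-in estimators can be optimal if and only if $s\ge1$.

| | Ordinary sample | Best linear plug-in | Conditional sampling |
|---|---|---|---|
| $s<d$ | $n^{-\frac s{2s+d}}(\log n)^{-\frac{s+d}{2s+d}}$ | $n^{-\frac s{2s+d}}$ | $n^{-1/3}$ |
| $s=d\ge2$ | $n^{-1/3}(\log\log n)^{-2/3}$ | $n^{-1/3}$ | $n^{-1/3}$, up to logarithms |
| $s>d$ or $s=d=1$ | $n^{-\frac s{2s+d}}$ | $n^{-\frac s{2s+d}}$ | $n^{-\frac s{2s+d}}$ |

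Table 1: orders of the worst-case risk for $q=1$

## 4 On the Optimal Number of Moments

Call the dyadic cubes $Q\subset[0,1]^d$ of side $h$ *cells*. Call the cubes $I\subset\mathbb R^q$ of the grid of side $\Delta=h^s$ *windows*. The number of moments that we can afford is governed by

$$\Theta=\sum_I\Big(\sum_Q\mu\big(Q\cap g^{-1}(I)\big)^2\Big)^{1/2}\le1.\qquad(6)$$

If each window received its mass in equal parts from $M$ cells, then $\Theta$ would equal $M^{-1/2}$. We shall see that $m$ can be of order $\log(1/\Theta)$.

Let $\mathcal X$ be the σ-algebra generated by all the covariates. Let $\mathcal F$ be generated by $\mathcal X$ and the responses of the groups $j>m$. Then $u$ and the classes $\Gamma$ are $\mathcal F$-measurable.

**Lemma 5.** *There is $C_1\ge1$, independent of $A$, $B$ and $m$, such that for every law in $\mathcal P$, every evaluation point and every monomial of degree $1,\dots,m$,*

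$$E\big(|u|^m1_{\{|u|>1\}}\,\big|\,\mathcal X\big)\le(C_1/A)^m,\qquad(7)$$

$$|E(U_\alpha|\mathcal F)-u^\alpha|\le(C_12^{-sB/4})^m\max(1,|u|)^m,\qquad(8)$$

$$E(U_\alpha^2|\mathcal F)^{1/2}\le(C_12^{(d+1)B})^m\max(1,|u|)^m.\qquad(9)$$

**Proof**

In this proof the constants do not depend on $A$ or $B$. By Lemma 1 and (3), given $\mathcal X$, each coordinate of $\hat g_{jl}$ has

$$|\text{bias}|\le CT_j\Delta2^{-ls/2},\qquad\text{standard deviation}\le CT_j\Delta2^{ld}.\qquad(10)$$

Let $v\ge1$. Rounding moves the median by at most $\Delta/2\le vW/2$. So $|u|>v$ implies that at least $m+1$ of the events $\{|\hat g_{j0}-g(x)|>vW/2\}$, $j>m$, occur. Given $\mathcal X$, these events are independent, with probabilities $p_j\le CT_j/(ATv)$ by Markov's inequality. Since $\sum_jT_j\le mT$,

$$P(|u|>v\,|\,\mathcal X)\le\frac{(\sum_jp_j)^{m+1}}{(m+1)!}\le\Big(\frac C{Av}\Big)^{m+1}.$$

Integrating this tail bounds the left side of (7) by $(m+1)(C/A)^{m+1}$, which proves (7).

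For $j\le m$, put $z_{jl}=E(Z_{jl}|\mathcal F)$ when $l\le Bm$, and put $z_{j,Bm+1}=u-\sum_{l\le Bm}z_{jl}$. The last vector is minus the bias of $\hat g_{j,Bm}$, divided by $W$. With $\beta_j=\max(1,|u|)(1+T_j/T)$, the bounds (10) give

$$|z_{jl}|\le C\beta_j2^{-ls/2},\qquad E(|Z_{jl}|^2|\mathcal F)^{1/2}\le C\beta_j2^{ld}.$$

Moreover, $\prod_{j\le k}\beta_j\le e^m\max(1,|u|)^m$.

The factors of each product in (4) are independent given $\mathcal F$, and $u=\sum_{l\le Bm+1}z_{jl}$ for every $j$. Therefore

$$u^\alpha-E(U_\alpha|\mathcal F)=\sum_{\substack{l_1+\dots+l_k>Bm\\ l_j\le Bm+1}}\ \prod_{j=1}^kz_{jl_j}^{(i_j)}.$$

This proves (8), because

$$\sum_{l_1+\dots+l_k>Bm}2^{-s(l_1+\dots+l_k)/2}\le2^{-sBm/4}(1-2^{-s/4})^{-m}.$$

Finally, (4) has at most $\binom{Bm+m}m\le2^{(B+1)m}$ terms. Each has conditional $L^2$ norm at most $C^m2^{dBm}\max(1,|u|)^m$. This proves (9). ∎

**Proposition 6.** *Let $sq\le d$. For suitable constants $A$ and $B$, every law in $\mathcal P$ and every $1\le m\le n/8$ satisfy*

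$$EK(\hat\nu_m,\nu')\le C\frac\Delta m+C^m\Delta(\Theta+\Delta).\qquad(11)$$

**Proof**

We use the following moment comparison for probability measures on $[-1,1]^q$ (see [13] for $q=1$): for some $C_2\ge1$,

$$K(\rho,\rho')\le\frac Cm+C_2^m\sum_\alpha\Big|\int v^\alpha\,d(\rho-\rho')\Big|.\qquad(12)$$

Indeed, by Jackson's theorem, a 1-Lipschitz function vanishing at $0$ is within $C/m$ of a polynomial of degree at most $m$. This polynomial is bounded by $C$ on the cube. Its expansion in Chebyshev polynomials then shows that its coefficients are bounded by $C_2^m$.

There are at most $2^{qm}$ monomials in (12). Choose first $B$ and then $A$ so that

$$2^qC_2C_12^{-sB/4}\le\tfrac12,\qquad2^qC_2C_1^22^{(d+1)B}/A\le\tfrac12.\qquad(13)$$

*The size of $W$.* Lemma 1 gives $E(N_{jl}\lambda_{jl})\le C$ and $E\lambda_{jl}\le C2^{ld}\Delta^2$. So the first two terms in (3) have $L^2$ norms that are summable over $l$, and the third has mean at most $C^m\Delta$. Hence $T\le T'+T''$ for nonnegative variables with $E(T')^2\le C$ and $ET''\le C^m\Delta$. Since $T1_{\{T>m\}}\le4(T')^2/m+2T''$, we obtain

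$$\frac{EW}m+E\big(W1_{\{T>m\}}\big)\le C\frac\Delta m+C^m\Delta^2.\qquad(14)$$

*Reduction to moments.* Let $\rho_\Gamma$ be the empirical distribution of $u1_{\{|u|\le1\}}$ over $\Gamma$, and let $W_\Gamma$ be the common value of $W$ there. By convexity and the triangle inequality,

$$K(\hat\nu_m,\nu')\le\frac1{n'}\sum_xW|u|1_{\{|u|>1\}}+\sum_\Gamma\frac{\#\Gamma}{n'}W_\Gamma K(\hat\rho_\Gamma,\rho_\Gamma).$$

By (7) and (13), the first term has mean at most $2^{-m}EW$. The classes with $T>m$ contribute at most $E(W1_{\{T>m\}})$ in mean. For the other classes we apply (12) and the minimizing property of $\hat\rho_\Gamma$. Apart from terms covered by (14), it remains to bound the mean of

$$\frac{2C_2^m}{n'}\sum_\alpha\sum_{\Gamma:\,T\le m}W_\Gamma\Big|\sum_{x\in\Gamma}\big(U_\alpha-u^\alpha1_{\{|u|\le1\}}\big)\Big|.$$

Let $\Gamma^\circ$ be the part of $\Gamma$ where $|u|\le1$. The innermost sum equals

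$$\sum_{\Gamma\setminus\Gamma^\circ}U_\alpha+\sum_{\Gamma^\circ}\big(E(U_\alpha|\mathcal F)-u^\alpha\big)+\sum_{\Gamma^\circ}\big(U_\alpha-E(U_\alpha|\mathcal F)\big).\qquad(15)$$

Recall that $W$ is $\mathcal X$-measurable. By (9), (7) and (13), the first sums contribute at most $2^{1-m}EW$ in total. By (8) and (13), so do the second sums.

*The fluctuation.* The variable $U_\alpha(x)$ uses only responses observed in the cell of $x$. Given $\mathcal F$, different cells are therefore independent. By (9), the third sum in (15) has conditional $L^2$ norm at most

$$C^m\Big(\sum_Q\#(\Gamma^\circ\cap Q)^2\Big)^{1/2}.$$

On $\Gamma^\circ$ we have $|g(x)-\tilde g|\le Am\Delta$. By Minkowski's inequality, the last display is at most

$$C^mn'\sum_I\Big(\sum_Q\mu'\big(Q\cap g^{-1}(I)\big)^2\Big)^{1/2},$$

where $I$ runs over the windows within distance $Am\Delta$ of $\tilde g$. Each window occurs for at most $m(2Am+2)^q$ classes. Hence the third sums contribute at most $C^m\Delta\,E\Theta'$, where $\Theta'$ is (6) computed with $\mu'$.

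For any Borel set $S$ we have $E\mu'(S)^2\le\mu(S)^2+\mu(S)/n'$. The range of $g$ meets at most $C\Delta^{-q}$ windows. Thus Jensen's inequality and the Cauchy–Schwarz inequality give

$$E\Theta'\le\Theta+C\sqrt{\Delta^{-q}/n}\le\Theta+C\Delta,$$

since $\Delta^{-q}\le h^{-d}\le N\Delta^2$. This proves (11). ∎

To bound $\Theta$, we may split the cells into families and add their contributions. The contribution of a family is at most its total $\mu$-mass. Also, if its images meet at most $M$ windows and all its masses $\mu(Q\cap g^{-1}(I))$ are at most $p$, then by the Cauchy–Schwarz inequality

$$\text{its contribution to }\Theta\text{ is at most }\sqrt{pM}.\qquad(16)$$

Applied to all the cells, this gives

$$\Theta\le Ch^{(d-sq)/2}.\qquad(17)$$

At $sq=d$ this bound does not tend to zero. The next result supplies the missing decay. Its proof is a finite version of the density point argument used in borderline forms of the Morse–Sard theorem, such as [10].

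**Proposition 7.** *Let $sq=d$ and $s>1$. There is $\gamma>0$ such that $\Theta\le CJ^{-\gamma}$ for every law in $\mathcal P$ and every $h=2^{-J}$ with $J\ge1$.*

**Proof**

We may assume that $J$ is large. We use two facts about a nonzero polynomial $P$ of degree at most $r$ on a cube $R$ of side $t$. Its first derivatives are bounded by $Ct^{-1}\sup_R|P|$ (Markov's polynomial inequality). Moreover, by the Remez inequality of [18],

$$\operatorname{vol}\{x\in R:|P(x)|\le\tau\sup_R|P|\}\le C\tau^{1/r}t^d\qquad(\tau>0).\qquad(18)$$

Call a cell *flat* if all first derivatives of $g$ are bounded by $Jh^{s-1}$ on it.

*Cells that are not flat.* In such a cell $Q$, some coordinate of $g$ has a first derivative exceeding $Jh^{s-1}$ in absolute value at some point. Let $P$ be its Taylor polynomial there. It approximates that coordinate within $C\Delta$ on $Q$. By Markov's polynomial inequality, $\sup_Q|P-y|\ge cJ\Delta$ for every real $y$. So (18) gives

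$$\mu\big(Q\cap g^{-1}(I)\big)\le CJ^{-1/r}h^d$$

for every window $I$. The range of $g$ meets at most $C\Delta^{-q}=Ch^{-d}$ windows. By (16), these cells contribute at most $CJ^{-1/(2r)}$.

*Choice of a scale.* Let $F$ be the union of the flat cells, and let $F_i$ be the union of the dyadic cubes of side $2^{-i}$ that meet $F$. Put $k=\lfloor(\log_2J)/(2d)\rfloor$. The sets $F_i\setminus F_{i+k}$, $i=0,k,2k,\dots$, are disjoint. Hence some $i$ with $i+k\le J/2$ satisfies

$$\operatorname{vol}(F_i\setminus F_{i+k})\le Ck/J.$$

Call a dyadic cube of side $2^{-i}$ *full* if it lies in $F_{i+k}$. A cube of $F_i$ that is not full has at least the fraction $2^{-kd}\ge J^{-1/2}$ of its volume in $F_i\setminus F_{i+k}$. So the flat cells outside the full cubes have $\mu$-mass at most $CkJ^{-1/2}\le CJ^{-1/3}$.

*Full cubes.* Put $t=2^{-i-k}\ge\sqrt h$. We claim that every first derivative $\psi$ of a coordinate of $g$ satisfies $|\psi|\le Ct^{s-1}$ on a full cube $R$.

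Divide $R$ into dyadic cubes $R'$ of side $2^{k_0}t$, where $k_0$ is a large constant. On $R'$, the function $\psi$ is within $C(2^{k_0}t)^{s-1}$ of a polynomial $P$ of degree at most $r-1$. As $R$ is full, a maximum point of $|P|$ on the closure of $R'$ lies within distance $t$ of some $z\in F\cap R'$. If $k_0$ is large enough, Markov's polynomial inequality gives $\sup_{R'}|P|\le2|P(z)|$. Therefore

$$\sup_{R'}|P|\le2Jh^{s-1}+Ct^{s-1}\le Ct^{s-1},$$

where the last step uses $s>1$ and $t\ge\sqrt h$. This proves the claim.

It follows that $g(R)$ has diameter at most $C2^{-i}t^{s-1}$. Since $2^{-i}t^{s-1}\ge\Delta$, the number of windows that it meets is at most

$$C\big(2^{-i}t^{s-1}/\Delta\big)^q=C2^{-id}\,2^{-kq(s-1)}h^{-d}.$$

There are at most $2^{id}$ full cubes. By (16) with $p=bh^d$, the flat cells inside them contribute at most $C2^{-kq(s-1)/2}\le CJ^{-q(s-1)/(4d)}$. Adding the three contributions completes the proof. ∎

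**Proof of the upper bounds in Theorem 2**

If $s<1$ or $sq\le d$, then $\kappa\le d/s$, and the right side of (2) is $o(\varepsilon_n)$. In the remaining cases $\kappa=\min(d,q)$, and it is at most $C(\varepsilon_n+n^{-1/\min(d,q)})$.

In cases (a) and (b), use $\hat\nu_m$ with $m=\lfloor c_0\ell_n\rfloor$, where $c_0$ is a small constant. By (17) in case (a), and by Proposition 7 in case (b), we have $\Theta+\Delta\le Ce^{-c\ell_n}$, uniformly for $c_0\le1$. If $c_0$ is small enough, it follows that $C^m(\Theta+\Delta)\le1/m$. Proposition 6 then gives

$$EK(\hat\nu_m,\nu')\le C\Delta/m\asymp\varepsilon_n.$$

In case (c), use (1) with the observations that were not reserved and with $h\asymp n^{-1/(2s+d)}$. Lemma 1 gives $E|\hat g(X)-g(X)|\le C\varepsilon_n$ for an independent copy $X$. For $\mathcal P$, take the empirical distribution of $\hat g$ at the evaluation points and add (2). For $\mathcal P_0$, take the image of the uniform distribution under $\hat g$. ∎

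The bound $E|\hat g(X)-g(X)|\le Cn^{-s/(2s+d)}$ used here holds in all three cases. Together with (2) and Proposition 4, it gives the plug-in column of Table 1.

## 5 On the Optimality of the Rates

A *staircase of depth $k$ and step $\delta$* is a function $g_0\in\mathcal H(s,L/2)$ that is constant on each of $2^{kd}$ disjoint cubes of side $2^{-k-1}$, with values at mutual distance at least $\delta$. We call these cubes *plateaus*. The construction below is a finite version of Whitney's example [9], in the additive form of [19].

**Lemma 8.** *For every $k\ge1$ there is a staircase of depth $k$ whose step is*

$$\delta_k=c2^{-kd/q}\ \text{ in case (a)},\qquad\delta_k=c(2^{-k}/k)^s\ \text{ in case (b)},\qquad\delta_k=c2^{-ks}\ \text{ in case (c)}.$$

**Proof**

Place $2^k$ intervals of length $2^{-k-1}$ in $[0,1]$, numbered from the left by $t=0,\dots,2^k-1$. Say that the gap between the intervals $t-1$ and $t$ has order $l$ if $2^l$ is the largest power of two dividing $t$. There are $2^{k-l-1}$ gaps of order $l$. Give them the length

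$$w_l=w\,2^{ld/(sq)},\qquad w=2^{-k}\Big/\sum_{l=0}^{k-1}2^{l(d/(sq)-1)},$$

so that the gaps have total length $1/2$. Put $\delta=c_0w^s$ with $c_0$ small.

For $p\ge0$ let $v_p=2^{\lfloor p/q\rfloor}e_{1+(p\bmod q)}$. Different finite subsets of these vectors have different sums in $\mathbb Z^q$. Write $t=\sum_lt_l2^l$ in binary. For $i=1,\dots,d$, give the function $\psi_i$ the value

$$\delta\sum_lt_l\,v_{ld+i-1}$$

on the interval $t$. Interpolate across each gap with a rescaled copy of a fixed smooth function that rises from $0$ to $1$ and is constant near both ends. Then $g_0(x)=\sum_i\psi_i(x_i)$ takes distinct values in $\delta\mathbb Z^q$ on the products of the intervals.

We check the smoothness. If all the gaps between two intervals have order at most $l$, their numbers share all binary digits above position $l$. The corresponding values of $\psi_i$ then differ by at most

$$C\delta2^{ld/q}=Cc_0w_l^s.\qquad(19)$$

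Hence $\psi_i$ and its derivatives up to order $r$ are bounded by $Cc_0$. Within each gap, $\psi_i^{(r)}$ has $(s-r)$-Hölder constant at most $Cc_0$.

If $r\ge1$, then $\psi_i^{(r)}$ vanishes outside the gaps, so a bound of the same form holds on all of $[0,1]$. If $r=0$, take $x<y$. The incomplete gaps at the two ends of $[x,y]$ change $\psi_i$ by at most $Cc_0|x-y|^s$. So does the rest of the segment, by (19) with $l$ the largest order of a gap contained in $[x,y]$.

Thus $g_0\in\mathcal H(s,L/2)$ for small $c_0$. The order of $w^s$ is $2^{-kd/q}$, $(2^{-k}/k)^s$ or $2^{-ks}$ according as $sq<d$, $sq=d$ or $sq>d$.

It remains to remove the factor $k^{-s}$ when $s=d/q\le1$. We use an injection $f:\mathbb Z^d\to\mathbb Z^q$ with $f(0)=0$ and

$$|f(z)-f(z')|\le C|z-z'|^{d/q}.$$

For $d=q$ take the identity. For $d<q$ the existence of such a map is a theorem of Stong [20]. Set $g_0=c_02^{-ks}f(z)$ on the cube $2^{-k}(z+[0,1/2]^d)$, for $z\in\{0,\dots,2^k-1\}^d$. On the union of these cubes, $g_0$ is bounded by $Cc_0$ and is $s$-Hölder with constant $Cc_0$. McShane's extension, applied to each coordinate and followed by truncation, preserves both bounds. ∎

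We also need a version of Assouad's lemma.

**Lemma 9.** *Let $f_1,\dots,f_S$ be 1-Lipschitz functions on $\mathbb R^q$ such that the sets $\{f_j\ne0\}$ are disjoint. Draw $\omega$ uniformly from $\{0,1\}^S$, and then draw the law of $(X,Y)$ from a prior depending on $\omega$. Suppose that:*

*i) there are numbers $a_{j0},a_{j1}$ with $|a_{j1}-a_{j0}|\ge\eta$ such that, for each $j$, $|\int f_j\,d\nu-a_{j\omega_j}|\le\eta/4$ with probability at least $7/8$;*

*ii) the total variation distances $\tau_j$ between the laws of the data given $\omega_j=0$ and given $\omega_j=1$ have average at most $1/2$.*

*Then every estimator has Bayes risk $EK(\hat\nu,\nu)\ge S\eta/32$.*

**Proof**

Every sum $\sum_j\pm f_j$ is 1-Lipschitz, so $K(\hat\nu,\nu)\ge\sum_j|\int f_j\,d(\hat\nu-\nu)|$. Guess $\omega_j$ according to which of $a_{j0},a_{j1}$ is nearer to $\int f_j\,d\hat\nu$. The guess is wrong with probability at least $(1-\tau_j)/2$. So the $j$-th term is at least $\eta/4$ with probability at least $(1-\tau_j)/2-1/8$. Now sum over $j$. ∎

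**Proof of the lower bounds in Theorem 2**

*The family of functions.* Take a staircase $g_0$ of depth $k$, with $S=2^{kd}$ plateaus and values $y_1,\dots,y_S$. Divide each plateau into $M=t^d$ cubes $Q$ of side $h=2^{-k-1}/t$. Let $g$ be the sum of $g_0$ and the function (5), with $a\le\delta_k/2$, and consider the corresponding law in $\mathcal P_0$.

The functions $f_j(y)=(a-|y-y_j|)_+$ are nonzero on disjoint sets. On the other plateaus $f_j(g(x))=0$, and outside the plateaus $g=g_0$. Therefore

$$\int f_j\,d\nu=\int f_j(g_0(x))\,dx-ah^d\Big(\int\phi\Big)\sum_{Q\subset\text{plateau }j}|\theta_Q|.\qquad(20)$$

*The prior.* Put $m=\lceil\log_2(8M)\rceil$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $m$ moments and

$$\int|\theta|\,d\pi_1-\int|\theta|\,d\pi_0\ge c/m,$$

where $c$ is an absolute constant; see [7] and [21]. Given $\omega$, draw the $\theta_Q$ independently, using $\pi_{\omega_j}$ on plateau $j$. The sum in (20) then has conditional variance at most $M$. By Chebyshev's inequality, condition i) of Lemma 9 holds with $\eta=cah^dM/m$, provided that $M$ exceeds an absolute constant $M_0$.

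*The parameters.* We arrange that $h\asymp(\ell_n/n)^{1/(2s+d)}$ as follows:

- in case (a), take $k=1$ and choose $t$ accordingly;
- in case (b), take $t=k$ and choose $k\asymp\log n$ accordingly;
- in case (c), fix $t$ with $t^d>M_0$ and choose $k$ accordingly.

In each case $m\asymp\ell_n$, and $\delta_k\ge ch^s$ by Lemma 8. We may therefore take $a=c_0h^s$, with $c_0$ so small that (5) applies, $a\le\delta_k/2$, and $2nh^da^2/\sigma^2\le m/(4e)$.

*The total variation.* Condition on covariates in $\Omega_n$. The responses in a cube $Q$ have a sufficient statistic with law $N(\xi\theta_Q,1)$, where $\xi^2\le m/(4e)$. Divide its mixture densities under $\pi_0$ and $\pi_1$ by the standard normal density, and expand in Hermite polynomials as in [21]. The terms of degree at most $m$ agree. By the Cauchy–Schwarz inequality, the total variation distance is at most

$$\Big(\sum_{i>m}\frac{\xi^{2i}}{i!}\Big)^{1/2}\le\Big(\sum_{i>m}4^{-i}\Big)^{1/2}\le2^{-m}\le\frac1{8M}.$$

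Only the $M$ cubes of plateau $j$ depend on $\omega_j$. Hence $\tau_j\le1/8+P(\Omega_n^c)\le1/2$. Since $SMh^d=2^{-d}$, Lemma 9 gives

$$R_n(\mathcal P)\ge R_n(\mathcal P_0)\ge ca/m\asymp\varepsilon_n.$$

*The cost of an unknown design.* This part is standard; compare [22]. Let $p=\min(d,q)$ and $Y=L(X^{(1)},\dots,X^{(p)},0,\dots,0)$. Divide $[0,1]^p$ into $S=t^p$ cubes, where $t=\lceil n^{1/p}\rceil$. Let $\psi_j$ be rescaled copies, on these cubes, of a nonzero smooth function with compact support in $(0,1)^p$, integral zero and absolute value at most one. Give $X$ the density

$$1+\beta\sum_j(2\omega_j-1)\psi_j(x^{(1)},\dots,x^{(p)}),\qquad\beta=\min(b-1,1/2).$$

Lemma 9 applies with $f_j(y)=ct^{-1}\psi_j(y^{(1)}/L,\dots,y^{(p)}/L)$, with $\eta\asymp1/(tS)$, and with $\tau_j\le n\beta/S\le1/2$. It gives $R_n(\mathcal P)\ge cn^{-1/p}$. ∎

In the last construction $Y$ is a known function of $X$. Repeated responses then carry no information, so the same bound holds for $R_n^{\rm cs}(\mathcal P)$.

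**Proof of Theorem 3**

*Lower bounds.* Let $k$ be the smallest depth with $n\delta_k^2\le2^{kd}=S$. Use the family in (20) with one cube per plateau, with $\theta_Q=\omega_j$ on plateau $j$, and with $a=c_0\delta_k$. This is admissible for small $c_0$, because $\delta_k\le C2^{-ks}$ in all three cases. Condition i) of Lemma 9 holds with $\eta\asymp a/S$.

For condition ii) we use the usual argument for sequential designs (see, e.g., [23]). Let $n_j$ be the number of responses drawn on plateau $j$. By the chain rule, the Kullback–Leibler divergence between the data under $\omega$, and under $\omega$ with its $j$-th entry changed, is at most $a^2E_\omega n_j/(2\sigma^2)$. As $\sum_jn_j\le n$, Pinsker's inequality and Jensen's inequality give

$$\frac1S\sum_j\tau_j\le\Big(\frac{na^2}{4\sigma^2S}\Big)^{1/2}\le\frac12$$

when $c_0\le\sigma$. Hence $R_n^{\rm cs}(\mathcal P_0)\ge c\delta_k$. In cases (a), (b) and (c), the order of $\delta_k$ is respectively

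$$n^{-1/(q+2)},\qquad n^{-1/(q+2)}(\log n)^{-d/(q+2)},\qquad n^{-s/(2s+d)}.$$

Together with the remark before this proof, this gives all the lower bounds.

*Upper bounds.* Always $R_n^{\rm cs}\le R_n$, so only case (a) remains. Here a standard multilevel Monte Carlo estimator suffices (compare [24]).

At a sampled covariate $X$, average the first $4^l$ responses. Project this average onto the box $[-\lceil L\rceil,\lceil L\rceil]^q$ and round it to the grid $2^{-l}\mathbb Z^q$. Call the result $V_l$, and put $V_{-1}=0$. Then $E|V_l-g(X)|\le C2^{-l}$.

Choose $k$ with $2^k\asymp n^{1/(q+2)}$. For $0\le l\le k$, generate

$$N_l=\big\lfloor n\,4^{-l-1}2^{-(k-l)/2}\big\rfloor$$

independent copies of $(V_l,V_{l-1})$. This uses at most $n$ responses in total. At each level, subtract the empirical distribution of $V_{l-1}$ from that of $V_l$. Add these differences to the point mass at $0$. The result is a signed measure $\tilde\nu$ of total mass one. Its mean is the law $\nu_k$ of $V_k$, and $K(\nu_k,\nu)\le C2^{-k}$.

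Join $V_{l-1}$ to $V_l$ by a shortest path in the grid of level $l$, chosen by a fixed rule. Let $\xi_e\in\{0,\pm1\}$ record the passage of this path through the oriented edge $e$. The box contains at most $C2^{lq}$ edges, and $\sum_eE\xi_e^2\le C$. A 1-Lipschitz function changes by at most $2^{-l}$ along an edge. Extending $K$ to signed measures by its defining formula, we see that level $l$ contributes to $EK(\tilde\nu,\nu_k)$ at most

$$2^{-l}\sum_e\sqrt{E\xi_e^2/N_l}\le C2^{-l}\sqrt{2^{lq}/N_l}\le C\sqrt{2^{kq}/n}\;2^{-(k-l)/4}.$$

The sum over $l$ is at most $Cn^{-1/(q+2)}$. Finally, replace $\tilde\nu$ by a nearest probability measure on the finest grid of the box. This at most doubles its distance from $\nu_k$. ∎

## 6 Conclusion

For Hölder regression functions, bounded design densities and bounded conditional variances, we have found the exact order of the Kantorovich risk for estimating the distribution of $E(Y|X)$ from an ordinary sample. In case (c), a plug-in estimator is optimal and conditional sampling changes only the constants. When $sq<d$, local moments improve on every linear plug-in estimator by a power of $\log n$, and conditional sampling gains a power of $n$. At the critical smoothness $s=d/q>1$, the best possible gain from an ordinary sample is a power of $\log\log n$.

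Two questions remain open here. Our estimator uses the value of $s$, and we have not shown that the same rates can be attained without it. Also, under conditional sampling in case (b), our upper and lower bounds differ by a logarithmic factor.
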